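# A Harnack inequality with an application to uniform mixing of infinitely divisible moving averages with singular kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square integrable moving average random field whose kernel has a power singularity and unbounded support, the uniform mixing properties of lattice samples are determined. If the integrator has a Gaussian component or sufficiently many small jumps, the sample is $\phi$-mixing if and only if it is $\psi$-mixing. This happens exactly when the Lévy measure charges both half-lines and its tails have moments of all orders. The proof rests on a Harnack inequality for the joint densities whose constant does not depend on the number of observations. For exponentially decaying kernels we also compute the critical mesh size above which the $\psi$-mixing bounds persist for infinitely many observations. For lognormal jumps on the line, this mesh size is positive and finite.

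## 1 Introduction

Let $\Lambda$ be a stationary infinitely divisible independently scattered random measure on $\mathbb R^d$, with Gaussian variance $b_0\ge0$ and a Lévy measure $\nu$ such that $\int x^2\nu(dx)<\infty$. Given a kernel $f$ and a mesh size $\Delta>0$, we study the moving average and its low frequency sample,
$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds),\qquad Y_j=X(\Delta j),\quad j\in\mathbb Z^d .$$
The typical kernel in this paper is
$$f(s)=|s|^{-\kappa}e^{-\lambda|s|}\mathbf 1_{\mathcal C}(s),\qquad 0<\kappa<d/2,\quad\lambda>0, \tag{1.1}$$
where $\mathcal C$ is $\mathbb R^d$ or another open convex cone. For $\mathcal C=(0,\infty)$ this is the gamma kernel used in turbulence modelling [3]. Similar kernels generate non-Gaussian Matérn fields [6] of low smoothness.

Karcher, Roth, Spodarev and Walk [14] and Glück, Roth and Spodarev [11] estimate the Lévy density of $\Lambda$ from $Y$. Their error bounds require $Y$ to be either $m$-dependent or $\phi$-mixing. In [11, Section 2.5] the second alternative reads
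$$\sum_{j\ne0}\phi_{\infty,1}(|j|)<\infty,\qquad \sum_{r\ge1}(r+1)^{3d-1}\phi_{2,2}(r)^{1/4}<\infty, \tag{1.2}$$
but both pure jump examples worked out there are $m$-dependent. The kernel (1.1) rules out $m$-dependence. For which integrators is $Y$ nevertheless uniformly mixing, and does the answer depend on $\Delta$?

### Uniform mixing of low frequency samples

Earlier work suggests that there should be no such integrator. A stationary Gaussian sequence is $\phi$-mixing only if it is $m$-dependent [13, Section 17.3], and the $\phi$-mixing results for autoregressive and linear processes in [2, 9] assume bounded innovations.

For Lévy-driven fields, weaker properties are known, namely mixing in the ergodic sense [16] and weak dependence [8]. The authors of [8] point out the lack of strong mixing results for general integrators. The closest positive result is an exponential mixing estimate of Belomestny, Panov and Woerner [4, Appendix C] for $d=1$, $b_0>0$ and positive jumps.

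We assume that $\Lambda$ has a Gaussian component or enough small jumps, as normal inverse Gaussian and two-sided tempered stable integrators do. For a class of kernels containing (1.1), and in every dimension, we prove the following.

(a) The field $Y$ is $\phi$-mixing if and only if it is $\psi$-mixing, if and only if $\nu$ charges both half-lines and has finite moments of all orders $n\ge2$ (Theorem 2.4).

(b) Under an additional exponential moment, the $\psi$-mixing bounds remain valid for infinite sets of observations (Corollary 2.3). For the kernel (1.1), this gives (1.2) for every $\Delta$.

(c) For exponentially decaying kernels, the borderline for (b) lies at tails of order $\exp(-\tau\log^{d+1}|x|)$. At this order the answer changes at an explicit mesh size (Theorem 2.6).

**Remark 1.1.** Compound Poisson and gamma-type integrators without a Gaussian component are not covered. The negative half of (c) concerns the $\psi$-coefficients only, and the critical mesh size itself is left open.

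### The underlying Harnack inequality

A jump of moderate size very close to a lattice point produces a huge observation there, but has a bounded effect on all other observations. If jumps of both signs occur, every extreme observation can be explained in this way, so it says little about the rest of the field. This resembles the rejection of outliers by heavy-tailed likelihoods in Bayesian statistics [10].

Section 3 makes this precise. The logarithm of the joint density of finitely many $Y_j$ is Lipschitz in each coordinate, with a constant independent of the number of coordinates. The proof uses the convolution estimate familiar from locally subexponential laws [1]. In the pure jump case it also uses a variation of jump sizes in the spirit of Bismut [5]. We then pass to mixing by interpolating between a joint law and the product of its marginals, as in Houdré, Pérez-Abreu and Surgailis [12].

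### Organization of the paper

Section 2 states the Harnack inequality and derives (a)–(c) from it. Section 3 proves the inequality. Section 4 treats concrete models.

## 2 Uniform mixing of infinitely divisible moving average random fields

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$-norm, $e_j$ for unit vectors, $\#$ for cardinality and $\mathrm{Leb}$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on $f$, $\Lambda$ and $\Delta$.

For $A,B\subset\mathbb Z^d$ put
$$\phi(A,B)=\sup|P(H\mid G)-P(H)|,\qquad \psi(A,B)=\sup\Big|\frac{P(G\cap H)}{P(G)P(H)}-1\Big|,$$
where $G\in\sigma(Y_j:j\in A)$ and $H\in\sigma(Y_j:j\in B)$ have positive probability. Then $\phi\le1-1/(1+\psi)\le\psi$; see [7, (1.14) and (1.16)].

For $r\in\mathbb N$, let $\phi_{k,l}(r)$ and $\psi_{k,l}(r)$ be the suprema over $\#A\le k$, $\#B\le l$ and $\operatorname{dist}(A,B)\ge r$. As in [14], the field is called *$\phi$-mixing* if $\phi_{k,l}(r)\to0$ for all finite $k,l$, and *$\psi$-mixing* is defined analogously. For $d=1$ we also use the classical coefficient $\psi(r)=\psi(\{j\le0\},\{j\ge r\})$.

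We call $\nu$ *two-sided* if it charges both $(-\infty,0)$ and $(0,\infty)$.

### 2.2 The Poisson representation: a brief reminder

The drift does not affect mixing coefficients, so we take $\Lambda$ centred. Replacing $f$ by $f(\Delta\,\cdot)$ and $(b_0,\nu)$ by $\Delta^d(b_0,\nu)$, we assume $\Delta=1$ in all proofs.

The jumps of $\Lambda$ form a Poisson process $\Pi$ with intensity $\mu=ds\,\nu(dx)$, independent of the Gaussian component. For finite $E\subset\mathbb Z^d$ let $F(s)=(f(i-s))_{i\in E}$. By [17], the vector $Y_E=(Y_i)_{i\in E}$ has characteristic function $e^{\Psi}$ with exponent
$$\Psi(\theta)=-\frac{b_0}2\int\langle\theta,F(s)\rangle^2ds+\int\big(e^{ix\langle\theta,F(s)\rangle}-1-ix\langle\theta,F(s)\rangle\big)\,d\mu. \tag{2.1}$$

Adding a point $(s,x)$ to $\Pi$ adds $xF(s)$ to $Y_E$. We use the Mecke formula
$$\mathbb E\sum_{z\in\Pi}g(z,\Pi)=\int\mathbb E\,g(z,\Pi+\delta_z)\,\mu(dz),\qquad g\ge0,$$
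and its version for tuples of distinct points [15, Chapter 4]. If $\mu(S)<\infty$ and $W\ge0$, restricting to the event $\Pi(S)=1$ gives
$$\mathbb E\,W(Y_E)\ge\int_S\mathbb E\big[W(Y_E+xF(s));\,\Pi(S)=0\big]\,d\mu. \tag{2.2}$$

### 2.3 A decoupling inequality

Let $Q=[-\frac12,\frac12)^d$. Put $w_0=1$ and $w_j=\sup_{\Delta(j+Q)}f$ for $j\ne0$. Throughout the paper, $f:\mathbb R^d\to[0,\infty)$ is a Borel function with the following properties.

- **(F1)** For some $\beta>3$, we have $\mathrm{Leb}\{u<f\le u+1\}\asymp u^{-\beta}$ as $u\to\infty$.
- **(F2)** The sum $w:=\sum_{j\ne0}w_j$ is finite.
- **(F3)** The set $\{f>0\}$ contains arbitrarily large balls.

In particular $f\in L^1\cap L^2$. We also assume throughout that one of the following holds.

- **(G)** $b_0>0$.
- **(J)** $\nu(dx)\ge c|x|^{-1-\alpha}e^{-|x|/c}dx$ for some $c>0$ and some $\alpha\in(0,1)$ with $\sum_jw_j^\alpha<\infty$.

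Dependence will be measured by
$$\rho(j)=\sum_kw_kw_{k+j},\qquad\rho(A,B)=\sum_{i\in A}\sum_{j\in B}\rho(i-j).$$
Note that $\sum_j\rho(j)=(1+w)^2$.

We record three elementary facts. First, on the cell $Q_k=k-Q$ we have $f(i-s)\le w_{i-k}$ for $i\ne k$. Fix $u_0\ge w+1$ such that the set
$$D=\{u_0<f\le u_0+1\}\subset Q$$
has positive measure. For $k\in E$ and $s\in k-D$, the $k$th coordinate of $F(s)$ exceeds the sum of the others by at least $1$.

Second, cover $(n/|x|,(n+1)/|x|]$ by $\lceil1/|x|\rceil$ unit intervals. Then (F1) gives
$$\mathrm{Leb}\{s\in Q:n<|x|f(s)\le n+1\}\le C|x|^{\beta-1}(1+|x|)\,n^{-\beta},\qquad n\ge1. \tag{2.3}$$

Third, put $\omega(u)=(1+|u|)^{-\beta}$. For a measure $m$ on $\mathbb R$, let $\|m\|_\omega=\sup_um([u-1,u+1])/\omega(u)$. Since $\sum_{n\in\mathbb Z}\omega(u-n)\omega(n)\le C\omega(u)$, we have
$$\int\omega(u-t)\,m(dt)\le C\|m\|_\omega\,\omega(u),\qquad\|m*m'\|_\omega\le C\|m\|_\omega\|m'\|_\omega. \tag{2.4}$$

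Let $\mathcal H_E(L)$ be the set of positive probability densities $p$ on $\mathbb R^E$ such that, for all $y,v\in\mathbb R^E$ and $j\in E$,
$$p(y-v)\le e^{L\|v\|_1}p(y), \tag{H1}$$
$$\int_{\mathbb R}p(y-ue_j)\,\omega(u)\,du\le Lp(y). \tag{H2}$$
A density satisfying (H1) is bounded and continuous. Both conditions are preserved, with the same $L$, under tensor products and under convolution with any probability measure. The following result is proved in Section 3.

**Theorem 2.1.** *Let $\nu$ be two-sided. There is $L\ge1$ such that, for every finite $E$, the law with exponent $\Psi/4$ has a density in $\mathcal H_E(L)$.*

Restrict the integral in (H2) to a unit interval around $u$ and apply (H1). This gives $p(y-ue_j)\le2^\beta Le^L(1+|u|)^\beta p(y)$. Hence every $p\in\mathcal H_E(L)$ satisfies
$$\Big|\log\frac{p(y-v)}{p(y)}\Big|\le\sum_{i\in E}\ell(v_i),\qquad \ell(u):=\min\big\{L|u|,\ \log(2^\beta Le^L)+\beta\log(1+|u|)\big\}. \tag{2.5}$$
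For any $E\subset\mathbb Z^d$ put
$$\ell_{E,k}(x)=\sum_{i\in E\setminus\{k\}}\ell(xw_{i-k}),\qquad\ell_E(x)=\sup_{k\in\mathbb Z^d}\ell_{E,k}(x).$$

**Theorem 2.2.** *Let $\nu$ be two-sided, let $A,B$ be finite and disjoint, and put $E=A\cup B$. The densities of $Y_E,Y_A,Y_B$ satisfy*
$$\Big|\log\frac{p_E}{p_A\otimes p_B}\Big|\le C\Big(1+\int x^2(1+|x|)^\beta e^{\ell_E(x)}\,\nu(dx)\Big)\rho(A,B), \tag{2.6}$$
*where $C$ does not depend on $A$ and $B$.*

*Proof.* Let $v_A$ denote the vector $v\in\mathbb R^E$ with the coordinates outside $A$ set to zero. Put
$$\Psi_t(\theta)=t\Psi(\theta)+(1-t)\big(\Psi(\theta_A)+\Psi(\theta_B)\big),\qquad0\le t\le1.$$
If $|\theta_k|=\|\theta\|_\infty$ and $s\in k-D$, then $|\langle\theta,F(s)\rangle|\ge\|\theta\|_\infty$. Therefore $\operatorname{Re}\Psi_t(\theta)\le-c\|\theta\|_\infty^\alpha$ for $\|\theta\|_\infty\ge1$, where we read $\alpha=2$ under (G).

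Consequently, $\Psi_t$ is the exponent of a smooth density $p_t$, and the Fourier inversion formula may be differentiated in $t$. With $\nabla_vp(y)=p(y-v)-p(y)$, formula (2.1) yields
$$\partial_tp_t=b_0\sum_{i\in A,\,j\in B}\Big(\int F_iF_j\,ds\Big)\partial_i\partial_jp_t+\int\nabla_{xF(s)_A}\nabla_{xF(s)_B}\,p_t\,d\mu. \tag{2.7}$$

For $t\ge1/2$, the law with exponent $\Psi_t/2$ has the law from Theorem 2.1 as a convolution factor. For $t\le1/2$, it has as a factor the product of the corresponding laws for $A$ and $B$. In both cases $p_t=q*q$ with $q\in\mathcal H_E(L)$.

By (H1), we have $|\partial_i\partial_jp_t|=|\partial_iq*\partial_jq|\le L^2p_t$. Splitting the integral into cells gives $\int F_iF_j\,ds\le C\rho(i-j)$ for $i\ne j$. So the first term in (2.7) has modulus at most $C\rho(A,B)p_t$.

For the second term, fix $k\in\mathbb Z^d$ and put $w_A(k)=\sum_{i\in A}w_{i-k}$. If $k\notin A$, then (2.5) and $e^a-1\le ae^a$ give
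$$|\nabla_{xF(s)_A}q|\le L|x|\,w_A(k)\,e^{\ell_{A,k}(x)}q,\qquad s\in Q_k. \tag{2.8}$$
We claim that, for every $k$,
$$\int_{Q_k}|\nabla_{xF(s)_A}q|\,ds\le C|x|(1+|x|)^\beta\,w_A(k)\,e^{\ell_{A,k}(x)}q. \tag{2.9}$$

Only the case $k\in A$ remains, and then $w_A(k)\ge1$. Write $xF(s)_A=v+ue_k$ with $u=xf(k-s)$. The difference $\nabla_vq$ obeys the bound in (2.8). Moreover,
$$|q(y-v-ue_k)-q(y-v)|\le e^{\ell_{A,k}(x)}\cdot\begin{cases}C|u|\,q(y),&|u|\le1,\\ q(y-ue_k)+q(y),&|u|>1.\end{cases}$$
The expression in the first case integrates to at most $C|x|q(y)$, since $f\in L^1$. By (2.3) and (H1), the expression in the second case integrates to at most
$$C|x|^{\beta-1}(1+|x|)\sum_{n\ge1}n^{-\beta}\Big(q(y)+\int_{n<|u|\le n+1}q(y-ue_k)\,du\Big).$$
The sum is at most $Cq(y)$ by (H2). This proves (2.9).

The same estimates hold for $B$, and every $k$ lies outside one of $A,B$. Since $\nabla_v\nabla_{v'}p_t=\nabla_vq*\nabla_{v'}q$, we may apply (2.8) to one factor and (2.9) to the other. We obtain
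$$\int_{Q_k}|\nabla_{xF(s)_A}\nabla_{xF(s)_B}p_t|\,ds\le Cx^2(1+|x|)^\beta e^{\ell_E(x)}w_A(k)w_B(k)\,p_t .$$
As $\sum_kw_A(k)w_B(k)=\rho(A,B)$, the right side of (2.6) bounds $|\partial_t\log p_t|$. Integration over $t\in[0,1]$ completes the proof. ∎

**Corollary 2.3.** *Let $\nu$ be two-sided and suppose that*
$$\int x^2(1+|x|)^\beta\exp\Big(\sum_{j\ne0}\ell(xw_j)\Big)\nu(dx)<\infty. \tag{2.10}$$
*Then, for all disjoint and possibly infinite sets $A,B\subset\mathbb Z^d$,*
$$\psi(A,B)\le e^{C\rho(A,B)}-1. \tag{2.11}$$
*Condition (2.10) holds if $\int_{|x|>1}e^{\varepsilon|x|}\nu(dx)<\infty$ for some $\varepsilon>0$.*

*Proof.* The sum in (2.10) dominates every $\ell_E(x)$, so (2.11) holds for finite sets. Approximation of events by cylinder events extends it to infinite sets. For the last assertion, note that $\ell(xw_j)/|x|$ is bounded by $Lw_j$ and tends to zero as $|x|\to\infty$. By dominated convergence, the sum in (2.10) is $o(|x|)$. ∎

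### 2.4 A characterization of uniform mixing

**Theorem 2.4.** *The following assertions are equivalent.*

(i) *$Y$ is $\phi$-mixing.*

(ii) *$Y$ is $\psi$-mixing.*

(iii) *$\nu$ is two-sided and $\int|x|^n\nu(dx)<\infty$ for all $n\ge2$.*

*If they hold, then $\psi_{k,l}(r)\le C_{k,l}\sup_{|j|\ge r}\rho(j)$. If they fail, there is a finite $k$ such that $\phi_{k,1}(r)=1$ for all $r$.*

*Proof.* We have $\ell_E(x)\le\#E\cdot(C+\beta\log(1+w|x|))$. Hence (iii) and Theorem 2.2 give the stated bound and (ii). Clearly (ii) implies (i).

Now suppose that (iii) fails. Put $k=1$ if $\nu$ is not two-sided. Otherwise, let $k\ge3$ be the least integer with $\int_{|x|>1}|x|^k\nu(dx)=\infty$. We show that, for every set $A$ of $k$ sites and every $r$,
$$\sup\{\phi(A,\{t\}):\operatorname{dist}(t,A)\ge r\}=1. \tag{2.12}$$
Assume that this is false. Choose $K$ such that $P(|Y_0|\le K)$ exceeds the supremum by some $\delta>0$. Then, for all these $t$ and all measurable $W\ge0$,
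$$\mathbb E\big[W(Y_A);\,|Y_t|\le K\big]\ge\delta\,\mathbb E\,W(Y_A). \tag{2.13}$$

*Case 1: $\nu$ is not two-sided.* Then (J) fails, so $b_0>0$. We may assume $A=\{0\}$ and $\nu((0,\infty))=0$. Write $f_t(s)=f(t-s)$. By (F3), choose $|t|\ge r$ with $\int f_0f_t\,ds>0$.

Since $Y_0$ has no positive jumps, $\mathbb Ee^{\theta Y_0}<\infty$ for all $\theta>0$. Under the probability measure with density proportional to $e^{\theta Y_0}$, the variable $Y_t$ has mean
$$\theta b_0\int f_0f_t\,ds+\int xf_t\,(e^{\theta xf_0}-1)\,d\mu\ \ge\ \theta b_0\int f_0f_t\,ds$$
and variance
$$b_0\int f_t^2\,ds+\int x^2f_t^2e^{\theta xf_0}\,d\mu\le\operatorname{Var}Y_0.$$
By Chebyshev's inequality, (2.13) fails for $W(y)=e^{\theta y}$ and large $\theta$.

*Case 2: $\nu$ is two-sided.* Number the coordinates of $Y_A$ and of $F(s)=(f(i-s))_{i\in A}$ by $1,\dots,k$. For $T\ge1$ put
$$W_T(y)=\min(|y_k|,T)\prod_{i<k}|y_i|,\qquad I_T=\int_{|x|>1}|x|^{k-1}\min(|x|,T)\,\nu(dx).$$
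The numbers $I_T$ are finite and tend to infinity.

We first bound $\mathbb E\,W_T(Y_A)$ from below. By (F3), there are $\varepsilon\in(0,1)$ and a bounded set $S_0$ of positive measure on which all $F_i\ge\varepsilon$. Let $S=S_0\times\{|x|>1\}$. Choose $K'$ such that the event $\{\Pi(S)=0,\ \|Y_A\|_\infty\le K'\}$ has positive probability. On this event, for $s\in S_0$ and $|x|\ge2K'/\varepsilon$,
$$W_T(Y_A+xF(s))\ge(\varepsilon/2)^k|x|^{k-1}\min(|x|,T).$$
Thus (2.2) gives a constant $c_A>0$ with
$$\mathbb E\,W_T(Y_A)\ge c_AI_T\qquad\text{for large }T. \tag{2.14}$$

For an upper bound, write $Y_A=Y'+\sum'xF(s)$, where $\sum'$ runs over the points of $\Pi$ with $|x|>1$. The vector $Y'$ is independent of these points. Expand the product
$$\prod_{i\le k}\Big(|Y'_i|+{\sum}'|x|F_i(s)\Big),$$
and let $R$ be the sum of the terms in which no single point supplies all $k$ factors. By subadditivity of $\min(\cdot,T)$,
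$$W_T(Y_A)\le R+{\sum}'\,W_T(xF(s)).$$

We check that $\mathbb ER<\infty$. By the Mecke formula, $\mathbb ER$ is a finite sum of products of factors of the two types
$$\mathbb E\prod_{i\in I}|Y_i'|,\qquad\int_{|x|>1}|x|^{\#J}\nu(dx)\int\prod_{i\in J}F_i\,ds\quad(1\le\#J<k).$$
Factors of the second type are finite by the choice of $k$, because $f\in L^1$ and at most one $F_i$ is unbounded on each cell. For the first type, split $Y_i'$ into the contribution of its own cell and a remainder. The former are independent and square integrable. The remainders have bounded jumps, hence all moments. The Cauchy–Schwarz inequality shows that these factors are finite too.

The function $g=(1+F_k)\prod_{i<k}F_i$ is integrable, and
$$W_T(xF(s))\le|x|^{k-1}\min(|x|,T)\,g(s).$$
Another application of the Mecke formula gives
$$\mathbb E\big[W_T(Y_A);|Y_t|\le K\big]\le\mathbb ER+\int_{|x|>1}|x|^{k-1}\min(|x|,T)\int g(s)\,P\big(|Y_t+xf(t-s)|\le K\big)\,ds\,\nu(dx).$$
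As $|x|\to\infty$, the upper limit of the inner integral is at most
$$\eta_t=\int g(s)\mathbf 1\{f(t-s)=0\}\,ds.$$
So the right side is at most $(\eta_t+o(1))I_T$ as $T\to\infty$. By (F3), there is a site $t$ with $\operatorname{dist}(t,A)\ge r$ and $\eta_t<\delta c_A$. This contradicts (2.13) and (2.14). ∎

**Remark 2.5.** The rate in Theorem 2.4 cannot be improved in general. Suppose that $w_j\le C\operatorname{ess\,inf}_{\Delta(j+Q)}f$ for all $j$, as for (1.1) with $\mathcal C=\mathbb R^d$. Then
$$c\rho(j)\le\operatorname{Cov}(Y_0,Y_j)\le\psi(\{0\},\{j\})\,(\mathbb E|Y_0|)^2,\qquad j\ne0 .$$

### 2.5 A critical mesh size

Condition (iii) does not involve $\Delta$. The mesh size does matter when infinitely many observations are allowed. We determine its effect under the following assumption, which implies (F3).

- **(F4)** The kernel vanishes outside a nonempty open convex cone $\mathcal C$, possibly $\mathbb R^d$. It is Lipschitz on $\{s\in\mathcal C:|s|\ge R_0\}$ for some $R_0$. For some $\lambda>0$, we have $\log f(s)\sim-\lambda|s|$ as $|s|\to\infty$ in $\mathcal C$.

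Put $V=\mathrm{Leb}\{s\in\mathcal C:|s|<1\}$ and
$$\tau=\liminf_{u\to\infty}\frac{-\log\nu\{|x|>u\}}{(\log u)^{d+1}},\qquad\Delta_c=\frac1\lambda\Big(\frac{\beta V}{(d+1)\tau}\Big)^{1/d}\in[0,\infty].$$

**Theorem 2.6.** *Assume (F4) and let $\nu$ be two-sided.*

(a) *If $\Delta>\Delta_c$, then (2.11) holds, and $\psi_{\infty,l}(r)\le\exp(Cle^{-cr})-1$ for all $l,r$. For $d=1$, we have $\psi(r)\le Ce^{-cr}$.*

(b) *If $\Delta<\Delta_c$, then for every $r$ there is a finite $l$ with $\psi_{\infty,l}(r)=\infty$. In particular, (2.11) fails. For $d=1$, we have $\psi(r)=\infty$ for all $r$.*

*Proof.* Rescaling to $\Delta=1$ replaces $\lambda$ by $\lambda\Delta$. The two cases then become $\tau>\tau_c$ and $\tau<\tau_c$, where
$$\tau_c=\frac{\beta V}{(d+1)\lambda^d}=\beta\int_{\mathcal C}(1-\lambda|s|)_+\,ds.$$

(a) We have $w_j=0$ unless $j+Q$ meets $\mathcal C$, and $w_j\le C_{\lambda'}e^{-\lambda'|j|}$ for every $\lambda'\in(0,\lambda)$. Also $\ell(u)\le\beta\log_+|u|+C\min(|u|,1)$. With $R=\log|x|\to\infty$, comparison of the sum with an integral gives
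$$\sum_{j\ne0}\ell(xw_j)\le\beta\int_{\mathcal C}(R-\lambda'|s|)_+\,ds+o(R^{d+1}).$$
Letting $\lambda'\uparrow\lambda$ shows that the sum is at most $(\tau_c+o(1))R^{d+1}$. Since $\tau>\tau_c$, condition (2.10) holds. The assertions follow from Corollary 2.3 and $\rho(j)\le Ce^{-c|j|}$.

(b) If some moment of order $n\ge2$ of $\nu$ is infinite, apply (2.12) and $\phi\le1-1/(1+\psi)$. For $d=1$, take consecutive sites for $A$, so that $t$ lies on one side of $A$. We may therefore assume that all these moments are finite.

We first show that
$$P(|Y_0-u|\le1)\le C\omega(u). \tag{2.15}$$
Let $m$ be the restriction of the Lévy measure of $Y_0$ to $\{|u|>1\}$. The part of $m$ coming from the cell $Q_0$ has finite $\|\cdot\|_\omega$-norm by (2.3). The remaining part has a finite moment of order $\beta$, so $\|m\|_\omega<\infty$. By (2.4), the compound Poisson law with Lévy measure $m$ also has finite norm. The other convolution factor of $Y_0$ has bounded jumps, hence all moments. A further use of (2.4) proves (2.15).

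Suppose that for some $r$ either $\psi_{\infty,l}(r)<\infty$ for all $l$, or $d=1$ and $\psi(r)<\infty$. Fix $M\in\mathbb N$ and consider the union of cubes
$$\mathbb G=(M+r)\mathbb Z^d+\{1,\dots,M\}^d .$$
For finite $A\subset\mathbb G$ and intervals $I_j$, we then have
$$P(Y_j\in I_j\text{ for all }j\in A)\le C_M^{\#A}\prod_{j\in A}P(Y_0\in I_j). \tag{2.16}$$
Indeed, we can split off the cubes meeting $A$ one at a time, from left to right if $d=1$. Theorem 2.2 then separates the sites within each cube.

Fix $\tau'\in(\tau,\tau_c)$. There are numbers $z$ of arbitrarily large modulus such that
$$\nu([z,z+1])\ge e^{-\tau'R^{d+1}},\qquad R:=\log|z|,$$
since otherwise summation over unit intervals would give $\tau\ge\tau'$. For such $z$ let
$$S=\{s\in-\mathcal C:|s|<1/|z|\}\times[z,z+1],\qquad A=\{j\in\mathbb G\cap\mathcal C:R_0+1\le|j|\le R/\lambda\}.$$
By (F4), we have $|xf(j-s)-zf(j)|\le C$ for $(s,x)\in S$ and $j\in A$.

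Since $\mu(S)\to0$ and $\#A=O(R^d)$, Chebyshev's inequality shows that the event $\{\Pi(S)=0,\ \|Y_A\|_\infty\le R^d\}$ has probability tending to $1$. Hence (2.2) gives, for large $|z|$,
$$P\big(|Y_j-zf(j)|\le2R^d\text{ for all }j\in A\big)\ge\tfrac12\mu(S)\ge e^{-(\tau'+o(1))R^{d+1}}.$$
By (2.15) and (2.16), the same probability is at most
$$\big(C_MR^{d(\beta+1)}\big)^{\#A}\prod_{j\in A}\omega(zf(j))\le\exp\Big(-\beta\sum_{j\in A}(R-\lambda|j|)+o(R^{d+1})\Big).$$
The periodic set $\mathbb G$ has density $(M/(M+r))^d$. Comparing the two bounds therefore yields $\tau'\ge(M/(M+r))^d\tau_c$, which is false for large $M$. ∎

## 3 A dimension-free Harnack inequality

This section proves Theorem 2.1. From Section 2.3 we use only the definitions and elementary facts preceding that theorem. Constants do not depend on $E$ unless they carry the index $E$.

### 3.1 The setting

Let $\nu$ be two-sided. Our assumptions are unchanged when $(b_0,\nu)$ is divided by $4$. It therefore suffices to find a convolution factor of $Y_E$ with a density in $\mathcal H_E(L)$.

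Choose $x_0\ge1$ such that the restriction $\nu_*$ of $\nu/2$ to $\{1/x_0\le|x|\le x_0\}$ is two-sided. For $j\in E$, let $N_j$ be the image of $ds\,\nu_*(dx)$ on $Q_j\times\mathbb R$ under $(s,x)\mapsto xF(s)$. Let $Z$ be a compound Poisson vector with Lévy measure $\sum_{j\in E}N_j$, and let $n_j$ count its summands coming from $N_j$. With $c_0=x_0w$, we have
$$\|v-v_je_j\|_1\le c_0\qquad\text{for }N_j\text{-almost all }v. \tag{3.1}$$

The $j$th marginal $m$ of $N_j$ depends neither on $j$ nor on $E$, and $\|m\|_\omega<\infty$ by (2.3). There is also $h>0$ such that
$$m([u-h,u+h])\ge c\,\omega(u)\qquad\text{for all }u\in\mathbb R. \tag{3.2}$$
To see this, let $|u|$ be large and let $x\in\operatorname{supp}\nu_*$ have the sign of $u$. On the set $\{u/x<f\le u/x+1\}\subset Q$ we have $|xf-u|\le x_0$. So (F1) gives (3.2) with $h=x_0$ for large $|u|$. Enlarging $h$ covers the remaining bounded range of $u$.

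### 3.2 Jumps close to the lattice

The first estimate bounds the conditional mean number of jumps in a cell. It rests on the fact that a single jump can imitate the sum of two.

**Proposition 3.1.** *Let $q$ be a bounded density on $\mathbb R^E$. Suppose that $p(y)=\mathbb E\,q(y-Z)$ is positive and satisfies (H1) with constant $L$. Put $c_1=3c_0+2h$. Then, for all $y$ and $j$,*
$$M_j(y):=\int\frac{p(y-v)}{p(y)}\,N_j(dv)\le Ce^{c_1L},\qquad\Omega_j(y):=\int\frac{p(y-ue_j)}{p(y)}\,\omega(u)\,du\le Ce^{2c_1L},$$
*where $C$ does not depend on $q$, $L$ or $E$.*

*Proof.* Consider the probability measure with density $q(y-Z)/p(y)$. By the Mecke formula, $n_j$ has mean $M_j(y)$ under this measure, and $n_j(n_j-1)$ has mean
$$M_j^{(2)}(y)=\int\frac{p(y-v)}{p(y)}\,(N_j*N_j)(dv).$$
Jensen's inequality gives $M_j^2-M_j\le M_j^{(2)}$.

Use (3.1) and (H1) to compare $p(y-v)$ with the average of $p(y-ue_j)$ over $|u-v_j|\le h$. By (3.2),
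$$M_j(y)\ge\frac{e^{-L(c_0+h)}}{2h}\int\frac{p(y-ue_j)}{p(y)}\,m([u-h,u+h])\,du\ge ce^{-L(c_0+h)}\,\Omega_j(y).$$
The measure $N_j*N_j$ satisfies (3.1) with $2c_0$, and its $j$th marginal is $m*m$. The same comparison and (2.4) give
$$M_j^{(2)}\le Ce^{L(2c_0+h)}\,\Omega_j\le Ce^{c_1L}M_j.$$
Since $0<M_j<\infty$, we conclude that $M_j\le1+Ce^{c_1L}$. Both assertions follow. ∎

Thus (H2) follows from (H1) for such densities. It remains to prove (H1) with a constant independent of $E$.

### 3.3 Integrators with a Gaussian component

**Proposition 3.2.** *Let $q$ be the centred normal density with covariance $\sigma^2I$, where $\sigma>0$. Then $p(y)=\mathbb E\,q(y-Z)$ satisfies (H1) with a constant that depends on $\sigma$ but not on $E$.*

*Proof.* Put $L(y)=\|\nabla\log p(y)\|_\infty$ and $L=\sup_yL(y)$. We first show that $L$ is finite.

Consider the event that, for every $j$, exactly one summand comes from $N_j$, and its $j$th coordinate is within $h$ of $y_j$. By (3.2), this event has probability at least $c_E\prod_j\omega(y_j)$. On it, $\|y-Z\|_1\le\#E\,(h+c_0)$. Hence
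$$p(y)\ge c_E\prod_j\omega(y_j).$$

Let $S_j$ be the sum of the $j$th coordinates of the summands coming from $N_j$. By (3.1), we have $\|y-Z\|_1\ge\sum_j(|y_j-S_j|-c_0n_j)$. Also $|\nabla q(z)|\le C_Ee^{-\|z\|_1}$. Independence of the cells and (2.4) give
$$|\nabla p(y)|\le C_E\prod_j\sum_{n\ge0}\frac{e^{c_0n}}{n!}\int\omega(y_j-t)\,m^{*n}(dt)\le C_E\prod_j\omega(y_j).$$
So $L<\infty$, and (H1) holds with this $L$.

We now remove the dependence on $E$. Jensen's inequality under the measure with density $q(y-Z)/p(y)$ gives
$$\frac{p(y-v)}{p(y)}\ge\exp\Big(-\langle v,\nabla\log p(y)\rangle-\frac{|v|^2}{2\sigma^2}\Big).$$
Fix $y$ and choose $j$ with $|\partial_j\log p(y)|=L(y)$. Let $u$ have modulus $h+c_0+c_1+1$ and sign opposite to that of $\partial_j\log p(y)$. If $v$ satisfies (3.1) and $|v_j-u|\le h$, then $|v|\le C$ and
$$-\langle v,\nabla\log p(y)\rangle\ge(|u|-h-c_0)L(y)=(c_1+1)L(y).$$
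Together with (3.2) and Proposition 3.1, this gives
$$c_\sigma e^{(c_1+1)L(y)}\le M_j(y)\le Ce^{c_1L}.$$
Taking the supremum over $y$ yields $e^L\le C/c_\sigma$. ∎

### 3.4 Integrators with many small jumps

**Proposition 3.3.** *Assume (J). The law with exponent (2.1), with $(b_0,\nu)$ replaced by $(0,\nu/2)$, has a convolution factor whose density satisfies (H1) with a constant independent of $E$.*

*Proof.* *Step 1: the factor.* Let $g_n(x)=2^{n-1}e^{-2^n|x|}$. For every $n_0\ge1$,
$$\sum_{n\ge n_0}2^{n\alpha}g_n(x)\le C|x|^{-1-\alpha}e^{-2^{n_0-1}|x|}.$$
By (J), we can therefore choose $n_0$ and $\varepsilon>0$ with $\nu/2\ge\varepsilon\sum_{n\ge n_0}2^{n\alpha}g_n(x)\,dx$. Put $\lambda_n=\varepsilon\,\mathrm{Leb}(D)2^{n\alpha}$.

For $k\in E$ and $n\ge n_0$, let the *layer* $U_{k,n}$ be the sum of a Poisson number, with mean $\lambda_n$, of terms $xF(s)$. Here $x$ has density $g_n$, the point $s$ is uniform on $k-D$, and all choices are independent. Since $\alpha<1$, the series $U=\sum_{k,n}U_{k,n}$ converges in $L^1$. Its law is the factor we use.

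*Step 2: a small ball estimate.* Let $U'=\sum_{n_0\le n<n'}U_{k,n}$ for some $k$ and $n'$. Its characteristic function $\varphi$ is positive. Using $1-\cos a\le|a|$, we get
$$-\log\varphi(\theta)\le\sum_{n\ge n_0}\lambda_n2^{-n}\sup_{s\in k-D}|\langle\theta,F(s)\rangle|\le C\sum_i|\theta_i|w_{i-k}.$$
Let $\zeta$ be a vector of independent standard Cauchy variables $\zeta_i$, and put $\vartheta(a)=-\log\mathbb Ee^{-a|\zeta_i|}$. For $R>0$,
$$\mathbb Ee^{-R\|U'\|_1}=\mathbb E\,\varphi(R\zeta)\ge e^{-\Theta(R)},\qquad\Theta(R):=\sum_{j\in\mathbb Z^d}\vartheta(CRw_j). \tag{3.3}$$
We have $\vartheta(a)\le Ca^\alpha$ for all $a\ge0$, and $\vartheta(a)=O(\log a)$ at infinity. Since $\sum_jw_j^\alpha<\infty$, dominated convergence gives $\Theta(R)=o(R^\alpha)$. Hence we can fix $n_1>n_0$, independent of $E$, such that $\lambda_{n_1}\ge1$ and
$$\sum_{n'\ge n_1}2^{n'+1}\exp\big(-\lambda_{n'-1}+\Theta(2^{n'})\big)\le1. \tag{3.4}$$

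*Step 3: conditional densities.* Let $T_k$ be the index of the first nonempty layer in cell $k$. The $T_k$ are independent, and $P(T_k=n)\le e^{-\lambda_{n-1}}$ for $n>n_0$. Let $\xi_kF(s_k)$ be the first term of that layer.

Condition on everything except $\xi=(\xi_k)_{k\in E}$. Then $U$ is a translate of $G\xi$, where $G=(f(i-s_k))_{i,k\in E}$. The diagonal entries of $G$ exceed $w+1$, and the others are at most $w_{i-k}$. Writing $\tilde w_j=w_j\mathbf 1_{j\ne0}$, the Neumann series gives
$$|(G^{-1})_{ki}|\le\chi_{k-i},\qquad\chi=\sum_{n\ge0}(w+1)^{-n-1}\tilde w^{*n},\qquad\sum_j\chi_j=1 .$$
The $\xi_k$ are conditionally independent with densities $g_{T_k}$. So the conditional density $\pi$ of $U$ is positive and Lipschitz, and
$$\pi\le\prod_k2^{T_k},\qquad|\partial_i\pi|\le\sum_k\chi_{k-i}2^{T_k}\pi\quad\text{almost everywhere}. \tag{3.5}$$
For $J\subset E$ and $t=(t_k)_{k\in J}$, put $q_t(y)=\mathbb E[\pi(y)\mid T_J=t]$. This is the density of $U$ given $T_J=t$. It is bounded and Lipschitz, because the $T_k$ have all exponential moments.

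*Step 4: induction.* We prove the following claim by downward induction on $\#J$:

> If $n\ge n_1$ and $n_0\le t_k\le n$ for all $k\in J$, then $q_t$ satisfies (H1) with $L=2^n$.

By (3.5), it suffices to show that, for all $y$ and all $k\in E$,
$$\mathbb E[2^{T_k}\pi(y)\mid T_J=t]\le2^nq_t(y). \tag{3.6}$$
This is clear for $k\in J$, which settles the case $J=E$.

For $k\notin J$, let $q_{t,n'}$ be the density under the additional condition $T_k=n'$. The left side of (3.6) equals
$$\sum_{n'\ge n_0}2^{n'}P(T_k=n')\,q_{t,n'}(y).$$
The terms with $n'<n$ contribute at most $2^{n-1}q_t(y)$.

Let $n'\ge n$. By the induction hypothesis, $q_{t,n'}$ satisfies (H1) with $L=2^{n'}$. The layer $U_{k,n'}$ is nonempty with probability at least $1/2$. Given this event and $T_J=t$, the law of $U$ is the convolution of $q_{t,n'}$ with the law of $U'$ from Step 2. Therefore
$$q_t(y)\ge\tfrac12\,\mathbb E\,q_{t,n'}(y-U')\ge\tfrac12\,q_{t,n'}(y)\,\mathbb Ee^{-2^{n'}\|U'\|_1}\ge\tfrac12\,e^{-\Theta(2^{n'})}q_{t,n'}(y).$$
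By (3.4), the terms with $n'\ge n$ contribute at most $q_t(y)$. This proves (3.6) and the claim.

Taking $J=\emptyset$ and $n=n_1$ proves the proposition. ∎

### 3.5 Proof of Theorem 2.1

Assume (G). For $s\in D$, consider the sequence $k\mapsto\sum_i\theta_if(i-k+s)$. By Young's inequality, it differs from $f(s)\theta$ by at most $w\|\theta\|_2$ in $\ell^2(\mathbb Z^d)$. Hence
$$\int\langle\theta,F(s)\rangle^2ds\ge\int_D\sum_{k\in\mathbb Z^d}\Big(\sum_i\theta_if(i-k+s)\Big)^2ds\ge\mathrm{Leb}(D)\,\|\theta\|_2^2 .$$
So the Gaussian part of $Y_E$ has as a factor the normal density $q$ with covariance $b_0\mathrm{Leb}(D)I$. Under (J), let $q$ instead be the density from Proposition 3.3.

In both cases $p(y)=\mathbb E\,q(y-Z)$ is the density of a convolution factor of $Y_E$. By Proposition 3.2 or 3.3, it satisfies (H1) with a constant independent of $E$. Proposition 3.1 gives (H2) after this constant is enlarged. ∎

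## 4 Examples

Let $f$ be the kernel (1.1), with an arbitrary finite value at the origin if $\mathcal C=\mathbb R^d$. Then $\mathrm{Leb}\{f>u\}=Vr(u)^d$, where $r$ is the inverse of $t\mapsto t^{-\kappa}e^{-\lambda t}$. As $u\to\infty$, we have $r(u)\asymp u^{-1/\kappa}$ and $-r'(u)\asymp u^{-1-1/\kappa}$. Thus (F1) holds with
$$\beta=1+d/\kappa .$$
Conditions (F2)–(F4) hold for every $\Delta$, and $\sum_jw_j^\alpha<\infty$ for every $\alpha>0$.

### 4.1 Perturbations of a Gaussian field

Let $b_0>0$ and $\nu=\varepsilon_+\delta_1+\varepsilon_-\delta_{-1}$. If $\varepsilon_+\varepsilon_-=0$, then (2.12) gives $\phi_{1,1}(r)=1$ for all $r$. If both intensities are positive, however small, then Theorem 2.6(a) shows that $\psi_{\infty,l}(r)$ decays exponentially for every $l$ and every $\Delta$.

### 4.2 Pure jump random fields

Normal inverse Gaussian integrators satisfy (J) and have an exponential moment. The same holds for
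$$\nu(dx)=|x|^{-1-a}e^{-|x|}dx,\qquad0<a<2.$$
By Corollary 2.3, their samples satisfy (1.2) in every dimension and for every mesh size. They are not $m$-dependent, since all their covariances are positive.

For $a<1/2$ and $\kappa<d/4$, the Lévy density $v_1$ of $X(0)$ has a finite fourth moment, and $xv_1\in L^1\cap L^2$. The risk bound [14, Theorem 5.1] therefore applies to these fields. The polynomial rates in [11] need in addition a polynomial lower bound on the characteristic function, which these fields do not satisfy.

### 4.3 Lognormal jumps

Let $d=1$, $f(s)=s^{-\kappa}e^{-\lambda s}\mathbf 1_{s>0}$ and $b_0>0$. Let $\nu$ be a positive multiple of the law of $\pm e^{\sigma N}$, where $N$ is standard normal and the sign is symmetric and independent of $N$. Then $V=1$ and $\tau=1/(2\sigma^2)$, so
$$\Delta_c=\frac{\sigma^2}{\lambda}\Big(1+\frac1\kappa\Big).$$
By Theorem 2.4, all coefficients $\psi_{k,l}(r)$ with finite $k,l$ decay exponentially for every $\Delta$. By Theorem 2.6, the classical coefficient $\psi(r)$ decays exponentially if $\Delta>\Delta_c$, and it is infinite for all $r$ if $\Delta<\Delta_c$.
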